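# Align, then sort: how wide sigmoidal networks learn orthogonal teachers with feedback alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with direct feedback alignment (DFA) are observed to align with their random feedback first and to fit the data afterwards. Refinetti et al. proposed that they end at the best aligned of all low-loss solutions. We determine the selected solution, and the path to it, in a wide limit of their teacher–student model. Inputs are Gaussian, activations are error functions, the output is scalar, and the teacher has two layers with orthogonal units of distinct strengths. The student's first and last layers start at zero, and the width $K$ of its first hidden layer tends to infinity. It may have any number of further hidden layers, which are infinitely wide and act linearly.

For normalised Gaussian feedback, we prove that the population dynamics of DFA *sorts*. After a phase of perfect alignment, the unit with the $j$-th largest feedback weight becomes the $j$-th strongest teacher unit, at an explicit time of order $(K/\log K)^{1/3}$. The selected solution is the best aligned one when student and teacher have the same diverging width and the teacher's units have equal norms. This can fail if either condition is dropped. Two-layer backpropagation, started from a zero first layer and a Gaussian readout of norm at least one, needs time of order at least $K/\log K$ to leave its first plateau. We also give a non-orthogonal two-unit teacher on which DFA from zero fails at every width.

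## Introduction

Backpropagation (BP) assigns credit to a hidden unit through the weights that lie downstream of it. Feedback alignment replaces these weights by fixed random ones (Lillicrap et al., 2016), and its direct version sends the output error straight to every layer (Nøkland, 2016). Consider a network with $h_0=x$, $h_l=g(W_lh_{l-1})$ and scalar output $\hat y=W_Lh_{L-1}$. With residual $E=y-\hat y$ and feedback vectors $F_l$, the population flow of DFA is

$$
\dot W_l=\mathbb E\big[E\,\big(F_l\odot g'(W_lh_{l-1})\big)h_{l-1}^\top\big]\quad(l<L),\qquad \dot W_L=\mathbb E\big[E\,h_{L-1}^\top\big].\tag{1}
$$

Refinetti et al. (2021) made three claims about this rule. Alignment with the feedback first rises and is then traded for a better fit. The feedback *breaks the degeneracy* between equivalent solutions in favour of the best aligned one. In deep networks, the process begins in the bottom layers. Their evidence consists of order-parameter equations, an analysis of these at short times and at fixed points, and experiments.

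These claims concern whole trajectories. Since (1) is not a gradient flow, the loss landscape does not decide them. Local analysis does not decide them either, because it cannot tell which student unit will learn which teacher unit. Here we follow the trajectory from zero through each of its plateaus.

**Related work.** Convergence of feedback alignment has been proved for various linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021; Garg & Vempala, 2022) and for two-layer networks in the kernel regime (Song et al., 2021). Robertson & Koyejo (2023) derive conservation laws, of which our identity (8) is a relative. Bordelon & Pehlevan (2022) give mean-field equations for feature learning. Boeshertz et al. (2026) and Reddy et al. (2026) study mechanisms that stall training. We know of no earlier proof that feedback alignment recovers a nonlinear multi-unit teacher, or that identifies the copy it selects.

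Plateaus and specialisation in this model go back to Saad & Solla (1995) and Biehl & Schwarze (1995). Under gradient descent, orthogonal features are known to emerge through a race between small units, in which the winner removes its feature from the residual (Li et al., 2020; Ge et al., 2021; Ren et al., 2025; see also Kunin et al., 2025; Zhou et al., 2026). We borrow this picture. Ren et al. obtain sharp transition times and scaling laws for even activations of information exponent above two, where the random initialisation decides the race. In our setting the alignment phase decides it, and the linear part of the sigmoid couples all units throughout. Our plateaus resemble the copy–average critical points of Şimşek et al. (2023).

**Contributions.** In the model of Sec. 1:

1. We prove the sorting law, with the height and length of every plateau (Theorem 2). For finite teachers we deduce learning from $O(N)$ samples in dimension $N$, and exact convergence for a special family of feedback vectors.
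2. We show that alignment is first gained and then lost at the bottom of the network, and that it rises later in the layers above. We prove the maximal-alignment principle for matched widths and equal norms, and give counterexamples otherwise.
3. We show that DFA leaves the plateau polynomially earlier, in flow time, than two-layer BP started from a zero first layer and a readout of norm at least one.
4. We show that neither distinctness nor orthogonality can simply be dropped.

## 1. Wide networks learn by sorting

**Teacher.** Let $x\sim\mathcal N(0,I_N)$ and $g(z)=\int_0^ze^{-s^2/2}ds$, the error function scaled to unit slope. The labels are

$$
y=\sum_{m=1}^M\tilde a_m\,g(\tilde w_m\cdot x),\qquad \tilde w_m=\beta_me_m,\tag{2}
$$

with orthonormal $e_m$ and $\tilde a_m,\beta_m>0$. Positivity costs nothing, since $g$ is odd. The sequence $(\tilde a_m,\beta_m)$ is fixed. It is either finite, of length $M$, or infinite with $\sum\tilde a_m^2<\infty$ and truncated at any $M=M(K)\to\infty$. Put

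$$
\rho_m=\frac{\beta_m}{\sqrt{1+\beta_m^2}},\qquad b_m=\tilde a_m\rho_m,\qquad q_m=\tfrac12\tilde a_m\rho_m^3,\qquad s_m=b_mq_m .
$$

We call $s_m$ the *strength* of unit $m$ and assume $s_1>s_2>\cdots$. The test error is $\epsilon_g=\frac12\mathbb E[E^2]$.

**Student.** The first hidden layer has $K$ units, with weights $w_k$ and feedback $F_1=f=(f_k)$. We start from $W_1=0$ and $W_L=0$. For $2\le l<L$, layer $l$ has width $n$, and $W_l(0)$ and $F_l$ have independent $\mathcal N(0,1/n)$ entries. All layers are trained together by (1).

For $a\in\mathbb R^K$ define

$$
U_1=\tfrac12|a|^2,\qquad U_{l+1}=U_l+\tfrac12U_l^2,\qquad U=U_{L-1},\qquad \gamma(a)=\prod_{l=1}^{L-2}(1+U_l).
$$

The *effective readout* is $\hat a=\nabla U(a)=\gamma(a)a$. Note that $\nabla^2U\succeq I$. We study the following flow, started from zero:

$$
\hat y=\sum_k\hat a_kg(w_k\cdot x),\qquad \dot a_k=\Phi(w_k),\qquad \dot w_k=f_k\nabla\Phi(w_k),\qquad \Phi(w)=\mathbb E[E\,g(w\cdot x)].\tag{3}
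$$

It exists for all times, because $\dot U=\mathbb E[E\hat y]\le\frac14\mathbb E[y^2]$. For $L=2$ it is exactly (1), with $W_2=a^\top$. Up to a change of time unit, it is then the small-learning-rate limit of the equations of Refinetti et al.

For deeper networks it is the wide limit of (1). Let $\mathrm{WA}_l$ be the cosine between $W_l-W_l(0)$ and $F_lF_{l-1}^\top$, where $F_L=1$.

**Proposition 1.** *Fix $L\ge3$, $K$, $f$ and the teacher. As $n\to\infty$, the first layer and the output of (1) converge in probability to those of (3), uniformly on bounded time intervals. At times when $a\ne0$,*

$$
\mathrm{WA}_2\to\cos(a,f),\qquad \mathrm{WA}_l\to\sqrt{U_{l-2}/(2+U_{l-2})}\quad(3\le l\le L).\tag{4}
$$

**Feedback.** Normalise and order the feedback so that $1=|f_1|\ge|f_2|\ge\dots\ge|f_K|>0$, and let $S=|f|^2$. A sequence of feedback vectors is *admissible* if, as $K\to\infty$:

- **(F1)** For each fixed teacher index $j$, $|f_j|\to\phi_j>0$, and eventually $|f_j|-|f_{j+1}|\ge(\log S)^{-2}$.
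- **(F2)** $S\to\infty$, and $\#\{k:|f_k|>c\}=o(S/\log^AS)$ for all $c,A>0$.

The main example is *Gaussian feedback*, $f=Z/\max_k|Z_k|$ with $Z\sim\mathcal N(0,I_K)$. It has $\phi_j=1$ and $S\sim K/(2\log K)$, and all limits below then hold in probability (App. C).

**Jump times.** Let $b_{>j}=\sum_{m>j}b_me_m$. Let $\gamma_j$ be the value of $\gamma$ at the point where $\hat a=(\tilde a_1,\dots,\tilde a_j,0,\dots)$. Whenever $b_{>j}\ne0$, put

$$
\theta_j=\big(2/(\gamma_j|b_{>j}|^2)\big)^{1/3}.
$$

Set $\tau_0=0$. Given $\tau_0,\dots,\tau_{j-1}$, let $\Theta_j(\tau)$ equal $\theta_i$ on $[\tau_i,\tau_{i+1})$ for $i<j-1$, and $\theta_{j-1}$ on $[\tau_{j-1},\infty)$. Define $\tau_j$ as the blow-up time of

$$
\zeta'=\phi_j^2s_j\,(\zeta+\Theta_j)^2,\qquad\zeta(0)=0.\tag{5}
$$

For example, $\tau_1=1/(s_1\theta_0)$. These times are finite, and they increase strictly by Lemma 9(a) below. For an infinite teacher, $\tau_j\ge(2/b_j^2)^{2/3}\to\infty$. For a finite one we set $\tau_{M+1}=\infty$.

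**Theorem 2 (sorting).** *Fix $L\ge2$ and a teacher as above, and take admissible feedback. Let $j\ge0$ and $\tau\in(\tau_j,\tau_{j+1})$. As $K\to\infty$, the flow (3) at time $t=\tau S^{1/3}$ satisfies:*

1. *$\operatorname{sgn}(f_m)\,(\hat a_m,w_m)\to(\tilde a_m,\tilde w_m)$ for every $m\le j$;*
2. *$\max_{k>j}|w_k|\to0$ and $\sum_{k>j}a_k^2\to0$;*
3. *$\epsilon_g\to\frac12\sum_{m>j}\tilde a_m^2(\arcsin\rho_m^2-\rho_m^2)$;*
4. *$\cos(a,f)\to1$ if $j=0$, and $\cos(a,f)\to0$ if $j\ge1$.*

One can therefore read off from the feedback, before training, which unit will carry each feature and with which sign. The proof is in App. B. Its mechanism is as follows.

**Alignment phase.** At first every unit integrates the same linear residual, so $w_k$ and $a_k$ are both proportional to $f_k$. Because there are many units, they fit the linear part of the teacher while each $w_k$ is still of order $S^{-1/3}$. We call the small units the *reservoir*. It keeps absorbing the linear residual during all later phases.

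**Memorisation phase.** Alignment gives unit $k$ an overlap proportional to $f_kb_m$ with teacher unit $m$. The cubic part of the teacher amplifies this overlap through a Riccati equation with coefficient $f_k^2s_m$. The pair with the largest product blows up first. That student unit converges to that teacher unit before any competitor has grown appreciably, and the race resumes among the remaining pairs.

### 1.1 From the limit to exact convergence and finite samples

Theorem 2 covers all times of order $S^{1/3}$. If the reservoir is homogeneous, we can also let $t\to\infty$ at fixed width.

**Theorem 3.** *Let the teacher be finite and the feedback admissible, with $|f_{M+1}|=\dots=|f_K|$, for instance equal to $K^{-1/4}$. For every sufficiently large $K$, as $t\to\infty$, the flow (3) satisfies $\epsilon_g\to0$ and*

$$
\operatorname{sgn}(f_m)(\hat a_m,w_m)\to(\tilde a_m,\tilde w_m)\qquad(m\le M).
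$$

*Moreover, $\limsup_{t\to\infty}|\cos(a,f)|\to0$ as $K\to\infty$.*

**Corollary 4.** *Take a finite teacher, admissible or Gaussian feedback, $\tau>\tau_M$ and $\delta>0$. Choose $K$ large, and then $n$ large. There is $\eta_0>0$, independent of $N$, with the following property.*

*Perturb the initial weights and the vectors $\tilde w_m$ by at most $\eta_0$. Run online DFA with step size $\eta/N$, where $\eta\le\eta_0$, on $\lfloor\tau S^{1/3}N/\eta\rfloor$ fresh samples. With probability at least $1-\delta$, the result has $\epsilon_g\le\delta$ and $|\operatorname{sgn}(f_m)w_m-\tilde w_m|\le\delta$ for all $m\le M$.*

For large $N$ this covers random teachers with $\tilde w_m\sim\mathcal N(0,I/N)$ and distinct readout magnitudes, since their vectors lie within $O(N^{-1/2})$ of an orthonormal frame.

## 2. Does DFA find the best aligned solution?

### 2.1 Alignment starts at the bottom

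On plateau $j$, the norm $|\hat a|$ tends to $(\sum_{m\le j}\tilde a_m^2)^{1/2}$, and each $U_l$ is a strictly increasing function of $|\hat a|$. Combining (4) with Theorem 2 gives the following.

**Corollary 5.** *Let $n\to\infty$ and then $K\to\infty$. The limit of $\mathrm{WA}_2$ is $1$ on $(0,\tau_1)$ and $0$ on every later plateau. For $3\le l\le L$, the limit of $\mathrm{WA}_l$ is $0$ on $(0,\tau_1)$ and increases strictly across each $\tau_j$.*

The bottom layer gives up its alignment just as the upper layers begin to gain theirs. This matches the opposite trends of bottom and top layers reported by Refinetti et al., although in our limit all upper layers start together.

### 2.2 Sorting and maximal alignment can disagree

Following their two-layer analysis, we compare solutions by $\cos(a,f)$. When $K=M$, call $(\hat a_k^\star,w_k^\star)=\operatorname{sgn}(f_k)(\tilde a_k,\tilde w_k)$ the *sorted solution*.

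**Corollary 6.** *Assume the hypotheses of Theorem 2.*

*(a) Let the teacher be infinite and $K=M$. Let $K\to\infty$, and then $\tau\to\infty$ avoiding the jump times. Then $\epsilon_g\to0$, $|\hat a-\hat a^\star|\to0$, and $|w_k-w_k^\star|\to0$ for each fixed $k$. If all $\beta_m$ are equal, the sorted solution maximises alignment among all zero-error states.*

*(b) In the same setting, if $\tilde a_1<\tilde a_2$, the sorted solution does not maximise alignment. This can happen when $\beta_1>\beta_2$.*

*(c) Let the teacher be finite. There are zero-error states whose alignment tends to $1$. Yet for $\tau>\tau_M$, both the error and the alignment of DFA tend to $0$.*

Part (a) proves degeneracy breaking in the proposed form, for permutations as well as signs. Parts (b) and (c) show that the underlying rule is sorting by strength. By Theorem 3, the failure in (c) can persist as $t\to\infty$.

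## 3. How long do the plateaus last?

Under BP, a unit moves at a speed proportional to its readout weight. Under DFA, a unit with a tiny readout weight still moves at the speed set by $f_k$. This changes the exponent of the plateau length.

**Proposition 7.** *Let $L=2$ and run BP, that is, (3) with $\dot w_k=a_k\nabla\Phi(w_k)$. Start from $w_k=0$ and $a=\nu f/|f|$, with any $\nu\ge1$. There are $c,C>0$, depending only on the teacher sequence, such that for large $S$ and all $t\le cS$ the test error is at least that of the best linear predictor minus $C/S$.*

With Gaussian $f$, DFA thus learns a whole finite teacher in time $O((K/\log K)^{1/3})$, while BP remains on its first plateau until time $cK/\log K$. This compares flow times at equal learning rates. It is not a comparison at optimised step sizes.

Equation (5) also yields a scaling law. Take Gaussian feedback, $\beta_m=1$ and $\tilde a_m=m^{-p}$ with $p>\frac12$. Then $s_j\asymp j^{-2p}$ and $\theta_j\asymp j^{(2p-1)/3}$. For $i=\lfloor j/2\rfloor$,

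$$
\frac1{s_j\max\Theta_j}\le\tau_j\le\tau_i+\frac1{s_j\min_{i\le m<j}\theta_m}.
$$

Iterating the upper bound gives $\tau_j\asymp j^{(4p+1)/3}$. The limiting error therefore decays as $\tau^{-3(2p-1)/(4p+1)}$.

## 4. What can prevent sorting?

**Ties.** Suppose two teacher units have the same $(\tilde a_m,\beta_m)$. Exchanging their directions leaves (3) and its initial condition invariant. Every $w_k$ then keeps equal overlaps with the two, and neither is ever recovered.

**Non-orthogonal units.** DFA can also fail without any symmetry.

**Proposition 8.** *Let $y=3g(\beta_1x_1)-g(\beta_2x_1)$, with $\rho_1=\frac14$ and $\rho_2=\frac12$. For every $L$, $K$, $f$ and $t$, the flow (3) has test error at least that of the best linear predictor.*

**What remains open.** Our results are asymptotic in $K$, and we give no useful bound on the width required. We do not treat a fixed matched width $K=M$, several outputs, or upper layers that operate nonlinearly. For Gaussian feedback we do not control times much longer than $S^{1/3}$.

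## A. Derivation of the wide limit

We prove Proposition 1. Let $(a,w)$ solve (3). Define $\alpha_1=a$ and $\alpha_l=(\alpha_{l-1},U_{l-1})\in\mathbb R^{K+l-1}$, so that $U_l=\frac12|\alpha_l|^2$. Define $J_1=I_K$ and $J_l=[W_l(0)J_{l-1},\,F_l]$.

Given $J_{l-1}$, the rows of $J_l$ are independent centred Gaussians with covariance $\operatorname{diag}(J_{l-1}^\top J_{l-1},1)/n$. Hence, for $l\ge2$, $J_l^\top J_l\to I$ and the largest row of $J_l$ tends to zero in probability. The operator norms of the $W_l(0)$ are bounded with probability tending to one.

Consider the trial path with first layer $w$ and

$$
W_l=W_l(0)+F_l\,(J_{l-1}\alpha_{l-1})^\top\qquad(2\le l\le L).
$$

We claim that $h_l=J_l\,D\alpha_l(a)\,h_1+o(1)$, uniformly in $x$. Suppose this holds for $l-1$. Since $\alpha_{l-1}^\top D\alpha_{l-1}=DU_{l-1}$, the preactivation of layer $l$ is $J_l\,D\alpha_l\,h_1+o(1)$. It has bounded norm and uniformly small entries. Therefore $g$ changes it by $o(1)$, and $g'=1+o(1)$ on it. This proves the claim and gives $\hat y=\nabla U(a)\cdot h_1+o(1)$.

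As $\dot a=\mathbb E[Eh_1]$ in (3), the trial path solves (1) up to $o(1)$ in Frobenius norm. Where the operator norms are bounded, the right side of (1) is Lipschitz in Frobenius norm, uniformly in $n$. Gronwall's inequality gives the convergence. Evaluating the cosines on the trial path gives (4). ∎

## B. Proof of the sorting theorem

Changing the signs of $f_k,w_k,a_k$ together preserves (3), so we assume $f_k>0$. All $w_k$ stay in the span of the $e_m$, which we regard as a subspace of $\ell^2$. Put

$$
\varepsilon=S^{-1/3},\qquad\lambda=\log S,\qquad\tau=\varepsilon t.
$$

A prime on a function of time denotes $d/d\tau$. Constants never depend on $K$, on the truncation of the teacher, or on a reservoir index $k$. The symbol $\tilde O$ hides powers of $\lambda$. Throughout, $K$ is large.

### B.1 Basic identities

Let $u(w)=w/\sqrt{1+|w|^2}$, so that $Du=(1+|w|^2)^{-1/2}(I-uu^\top)$. The linear part of $g(w\cdot x)$ is $u(w)\cdot x$. Write $\psi(w)\in L^2$ for the remainder. The arcsine formula $\mathbb E[g(w\cdot x)g(\bar w\cdot x)]=\arcsin(u(w)\cdot u(\bar w))$ (Saad & Solla, 1995) gives

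$$
\langle\psi(w),\psi(\bar w)\rangle=\kappa\big(u(w)\cdot u(\bar w)\big),\qquad \kappa(s)=\arcsin s-s=\sum_{p\ge3\text{ odd}}\kappa_ps^p,
$$

with $\kappa_p>0$ and $\kappa_3=\frac16$. Thus $\psi(w)$ can be identified isometrically with $(\sqrt{\kappa_p}\,u^{\otimes p})_p$. On bounded sets, $\|D^i\psi(w)\|\le C|w|^{3-i}$ for $i\le3$, with $C$ independent of the dimension.

Write $u_k=u(w_k)$. The residual splits orthogonally as $E=\xi\cdot x+r$, where

$$
\xi=\sum_mb_me_m-\sum_k\hat a_ku_k,\qquad r=r_0-\sum_k\hat a_k\psi(w_k),\qquad r_i:=\sum_{m>i}\tilde a_m\psi(\tilde w_m).
$$

Hence $\Phi(w)=\xi\cdot u(w)+\langle r,\psi(w)\rangle$. Let $Q_i(w)=\sum_{m>i}q_m(w\cdot e_m)^2e_m$. For any $i$ and bounded $w$,

$$
\nabla\Phi(w)=\xi+Q_i(w)+O\big(|w|^2(|\xi|+\|r-r_i\|+|w|^2)\big).\tag{6}
$$

Introduce $v_k=w_k/(\varepsilon f_k)$ and $v=\varepsilon^{-1}\int_0^t\xi\,dt$. Then (6) becomes

$$
(v_k-v)'=f_k^2Q_i(v_k)+O\big(f_k^2|v_k|^2(|\xi|+\|r-r_i\|+|w_k|^2)\big).\tag{7}
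$$

Since $(1+|w|^2)\,Du\,w=u$, the linear residual cancels in the following balance law:

$$
\frac{d}{dt}\Big(f_ka_k-\tfrac12|w_k|^2-\tfrac14|w_k|^4\Big)=f_k\,(\Phi-u\cdot\nabla_u\Phi)(w_k)=O\big(f_k\|r\||w_k|^3\big).\tag{8}
$$

The next lemma separates the winner of a race from a close runner-up.

**Lemma 9.** *Let $|V(\tau)|\le C_0$. Let $p_\chi'=\chi(p_\chi+V)^2$ with $p_\chi(0)=0$, and suppose $p_\chi$ is finite on $[0,\sigma]$.*

*(a) If $0\le\varrho<1$, then $0\le p_{\varrho\chi}\le\min\{p_\chi,\ 8C_0(1-\varrho)^{-2}\}$ on $[0,\sigma]$.*

*(b) $\int_0^\sigma\chi|p_\chi+V|\le(3C_0+1)\chi\sigma+2\log(1+p_\chi(\sigma))$.*

*Proof.* (a) Scalar comparison gives $0\le p_{\varrho\chi}\le p_\chi$. Let $A=4C_0/(1-\varrho)$. If $p_{\varrho\chi}$ never reaches $A$, we are done. Suppose it does so at $\sigma_1$. From then on $p_\chi'\ge\chi(p_\chi-C_0)^2$, so finiteness forces $\chi(\sigma-\sigma_1)\le1/(A-C_0)$. Therefore

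$$
\frac1{p_{\varrho\chi}(\sigma)+C_0}\ge\frac1{A+C_0}-\frac{\varrho}{A-C_0}\ge\frac{2C_0}{A^2}.
$$

(b) Where $p_\chi\le2C_0+1$, the integrand is at most $(3C_0+1)\chi$. Elsewhere it equals $p_\chi'/(p_\chi+V)\le2p_\chi'/p_\chi$. ∎

### B.2 The reservoir absorbs the linear residual

Given $j\ge0$, let $\xi^\circ,r^\circ,\gamma^\circ$ be the values of $\xi,r,\gamma$ after deleting all units $k>j$. Put $G(v)=\frac12|v|^2v$ and $\mu=|\xi|+\varepsilon^{1/2}$.

**Lemma 10.** *Fix $j$, $R$ and $\bar\tau$. Suppose that on $[0,t^*]$, with $\varepsilon t^*\le\bar\tau$, we have $|a_k|+|w_k|\le R$ for $k\le j$ and $|v_k|\le\lambda^5$ for $k>j$. Then, uniformly on this interval:*

*(a) $|v|$, $|\xi|$ and $\|r\|$ are bounded;*

*(b) $\sum_{k>j}a_k^2+\|r-r^\circ\|=\tilde O(\varepsilon)$;*

*(c) $\varepsilon\dot v=\xi=\xi^\circ-\gamma^\circ G(v)+o(1)$;*

*(d) $\int_I\mu\,dt=\tilde O(\varepsilon^{1/2})$ for every subinterval $I$ of length at most one.*

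*Proof.* Choose $C_1$ bounding $|\xi^\circ|$, $\|r^\circ\|$ and $\gamma^\circ$. Let $\bar v_k$ be the running maximum of $|v_k|$. As long as $\|r\|\le C_1+1$, integrating (8) gives, for $k>j$,

$$
a_k=\varepsilon^2f_k\big(\tfrac12|v_k|^2+O(f_k^2\bar v_k^3)\big),\qquad a_ku_k=\frac{f_k^2}{S}\big(G(v_k)+O(f_k^2\bar v_k^4)\big).\tag{9}
$$

Thus $\sum_{k>j}a_k^2=\tilde O(\varepsilon)$ and $\sum_{k>j}|a_k||w_k|^3=\tilde O(\varepsilon^2)$. It follows that $\gamma-\gamma^\circ$ and $\|r-r^\circ\|$ are $\tilde O(\varepsilon)$. The assumed bound on $r$ is therefore never attained, which proves (b). We also obtain

$$
\xi=\xi^\circ-\gamma^\circ\sum_{k>j}a_ku_k+\tilde O(\varepsilon).\tag{10}
$$

Let $V_0^3=2(C_1+1)$. Work up to the first time at which $|v|=V_0+1$ or $|\xi|=C_1+C_1(V_0+1)^3+1$. Fix a small $c>0$. By (7), units with $f_k\le c$ have $|v_k-v|\le Cc^2$, with $C$ independent of $c$. By (F2) and (9), the other reservoir units contribute $o(1)$ to the sum in (10), and the weights $f_k^2/S$ of the units with $f_k\le c$ sum to $1-o(1)$. As $c$ is arbitrary, (c) follows. Since $\gamma^\circ\ge1$, (c) keeps $|v|\le V_0$ and keeps $|\xi|$ strictly below its threshold. This proves (a) and (c) on the whole interval.

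Finally, (10) gives

$$
\frac d{dt}\,\frac12\sum_{k>j}a_k^2=\frac{\xi\cdot\xi^\circ-|\xi|^2}{\gamma^\circ}+\tilde O(\varepsilon).
$$

The vector $\xi^\circ/\gamma^\circ$ and its time derivative are bounded, and $\xi=\varepsilon\dot v$. Integration by parts yields $\int_I\xi\cdot\xi^\circ/\gamma^\circ\,dt=O(\varepsilon)$. With (b) we get $\int_I|\xi|^2dt=\tilde O(\varepsilon)$, and (d) follows by Cauchy–Schwarz. ∎

### B.3 The units that have left the reservoir

The *$j$-unit flow* is (3) for the units $1,\dots,j$ alone, with $\Phi$ replaced by $\Phi^\circ=\langle r^\circ,\psi\rangle$. Under the hypotheses of Lemma 10, the true units follow it up to the forcing

$$
\Phi-\Phi^\circ=O(\mu),\qquad\nabla\Phi(w)-\nabla\Phi^\circ(w)=\xi+O(|w|^2\mu).\tag{11}
$$

Let $\mathcal L=\frac12\|r^\circ\|^2-\frac12\|r_j\|^2$. Where all $a_i>0$, the $j$-unit flow is a preconditioned gradient flow:

$$
\dot{\hat a}=-\nabla^2U(a)\,\nabla_{\hat a}\mathcal L,\qquad\dot w_i=-(f_i/\hat a_i)\nabla_{w_i}\mathcal L.\tag{12}
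$$

Let $D_j$ be the distance from $(a_i,w_i)_{i\le j}$ to $(\tilde a_i/\gamma_j,\tilde w_i)_{i\le j}$, with $D_0=0$.

**Lemma 11.** *There are $\delta_j,c,C>0$ such that, as long as $D_j\le\delta_j$, the $j$-unit flow with an added forcing $P$ satisfies*

$$
D_j(t)\le Ce^{-c(t-t_0)}D_j(t_0)+C\int_{t_0}^te^{-c(t-s)}|P(s)|\,ds.
$$

*Proof.* We have

$$
\mathcal L=\tfrac12\Big\|\sum_{i\le j}\big(\hat a_i\psi(w_i)-\tilde a_i\psi(\tilde w_i)\big)\Big\|^2-\sum_{i\le j}\hat a_i\langle r_j,\psi(w_i)\rangle .
$$

The last sum is $O(D_j^3)$. At $D_j=0$, the Hessian is therefore the Gram matrix of the first variations of the functions $\hat a_i\psi(w_i)$.

Variations of different units are orthogonal, since $\kappa(0)=\kappa'(0)=\kappa''(0)=0$. Within unit $i$, a change $z\perp e_i$ of $u_i$ produces a variation of squared norm $\tilde a_i^2\kappa'(\rho_i^2)|z|^2$, orthogonal to the two remaining variations. Those two are proportional to $(\sqrt{\kappa_p}\rho_i^p)_p$ and $(p\sqrt{\kappa_p}\rho_i^{p})_p$, which are independent.

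The Hessian is thus uniformly positive definite, and the third derivatives are bounded. Locally, $\sqrt{\mathcal L}\asymp|\nabla\mathcal L|\asymp D_j$. Now (12) gives $\frac d{dt}\sqrt{\mathcal L}\le-c\sqrt{\mathcal L}+C|P|$. ∎

We take $\delta_j$ small enough that $a_i$ and $w_i\cdot e_i$ are bounded below by positive constants when $D_j\le\delta_j$.

Write $w_i=\omega_ie_i+w_i^\perp$ and $\Delta=\max_{i\le j}|w_i^\perp|$. For $k\ne i$ we have $|u_i\cdot u_k|\le|w_i^\perp|+|w_i|\Delta$. Since $\kappa'(s)=O(s^2)$, it follows on bounded sets that

$$
\nabla\Phi^\circ(w_i)=Du(w_i)\Big[\tilde a_i\rho_i\kappa'(\rho_iu_i\cdot e_i)\,e_i-\hat a_i\kappa'(|u_i|^2)\,u_i\Big]+O\big(|w_i^\perp|^2+|w_i|^2\Delta^2\big).\tag{13}
$$

The component of the main term orthogonal to $e_i$ is $-\Gamma_iw_i^\perp$, where

$$
\Gamma_i=\frac{\tilde a_i\rho_i(u_i\cdot e_i)\kappa'(\rho_iu_i\cdot e_i)+\hat a_i(1-|u_i|^2)\kappa'(|u_i|^2)}{1+|w_i|^2}.
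$$

We always have $|\Gamma_i|\le C|w_i|^3$, and $\Gamma_i\ge c$ when $a_i$ and $\omega_i$ are bounded below by positive constants. By (13), the set $\Delta=0$ is invariant under the $j$-unit flow.

**Lemma 12.** *If the $j$-unit flow starts with $\Delta=0$ and all $\omega_i>0$, then $D_j\to0$.*

*Proof.* Fix a unit, drop its index, and let $u=u(\omega)\in(0,1)$. Its equations are

$$
\dot a=\kappa(u^2)\,(A(u)-\gamma a),\qquad\dot\omega=f\,\frac{du}{d\omega}\,u\kappa'(u^2)\,(B(u)-\gamma a),
$$

where

$$
A(u)=\frac{\tilde a\,\kappa(\rho u)}{\kappa(u^2)},\qquad B(u)=\frac{\tilde a\rho\,\kappa'(\rho u)}{u\kappa'(u^2)} .
$$

The units interact only through $\gamma\ge1$. The function $s\kappa'(s)/\kappa(s)$ is strictly increasing, because its derivative in $\log s$ is the variance of $p$ under weights proportional to $\kappa_ps^p$. The ratio $B/A$ is its value at $\rho u$ divided by its value at $u^2$. Hence $B-A$ has the sign of $\rho-u$.

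We first bound $a$. It increases whenever $a\le0$. If $u\ge\rho$, then $A\le\tilde a$, so $a$ decreases whenever $a>\tilde a$. For $u\le\rho$, let $H(\omega)$ be a primitive of $\kappa(u^2)/(f\frac{du}{d\omega}u\kappa'(u^2))$. It is bounded on $(0,\beta]$, and

$$
\frac d{dt}(a-H(\omega))=\kappa(u^2)(A-B)\le0.
$$

Thus $a-H(\min(\omega,\beta))$ is non-increasing whenever $a>\tilde a$. Every $a_i$ is bounded, and so is $\gamma$.

Next, $\dot\omega$ is bounded, so the solution is global. As $B\to\infty$ when $u\to0$, $\omega$ is bounded away from zero. As $\inf A>0$, $a$ is eventually bounded below by a positive constant. As $B\to0$ when $u\to1$, $\omega$ is bounded above.

The trajectory therefore ends up in a compact set on which (12) holds. By LaSalle's principle its limit points are equilibria. These satisfy $A=B=\hat a$, which forces $u=\rho$ and $\hat a=\tilde a$ for every unit. ∎

### B.4 Induction over the plateaus

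We prove the following statement $\mathsf H_j$. There are times $0=t_0<\dots<t_j$, with $\varepsilon t_i\to\tau_i$, such that:

- **(H1)** On $[0,t_j]$ the units $k\le j$ are bounded, and $|v_k|\le C\lambda^4$ for all $k>j$.
- **(H2)** $D_j(t_j)=\tilde O(\varepsilon^{1/2})$.
- **(H3)** $\varepsilon\int_{t_i}^{t_{i+1}}\|r-r_i\|\,dt=\tilde O(\varepsilon^{1/2})$ for $i<j$.
- **(H4)** $v\to\theta_ib_{>i}$ at each $\tau\in(\tau_i,\tau_{i+1})$, for $i<j$.

$\mathsf H_0$ is trivial. Assume $\mathsf H_{j-1}$, where $j$ is a teacher index.

**Step 1: unit $j$ wins the race.** For $m\ge j$, let $\zeta_m$ solve (5) with $s_m$ in place of $s_j$. By Lemma 9(a), we can fix $\bar\tau>\tau_j$ such that the $\zeta_m$ with $m>j$ are uniformly bounded on $[0,\bar\tau]$. Let $t^-$ be the first time after $t_{j-1}$ at which $|v_k|=\lambda^5$ for some $k\ge j$, or $\bar\tau/\varepsilon$ if that comes first. Lemma 10 applies on $[0,t^-]$ with $j-1$ in place of $j$.

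By (H2), (11), Lemma 10(d) and Lemma 11, both $D_{j-1}$ and $\|r-r_{j-1}\|$ are $\tilde O(\varepsilon^{1/2})$ on $[t_{j-1},t^-]$. The point $v^*=\theta_{j-1}b_{>j-1}$ solves $\gamma_{j-1}G(v^*)=b_{>j-1}$. The monotonicity inequality $(G(v)-G(v^*))\cdot(v-v^*)\ge\frac18|v-v^*|^4$ and Lemma 10(c) give

$$
\varepsilon\frac d{dt}|v-v^*|\le o(1)-\tfrac18|v-v^*|^3 .
$$

Consequently

$$
v=v^*+o(1)\quad\text{and}\quad\xi=o(1)\qquad\text{on }[t_{j-1}+1,t^-].\tag{14}
$$

Combine this with (H4) and the boundedness of $v$. The coordinates $m\ge j$ of $v$ then differ from $(\Theta_jb_m)_{m\ge j}$ by $o(1)$ in $L^1([0,\varepsilon t^-];\ell^2)$.

For $k,m\ge j$, let $p_{km}$ solve

$$
p_{km}'=f_k^2q_m(p_{km}+v\cdot e_m)^2,\qquad p_{km}(0)=0.
$$

Apply (7) on each stage with its own index $i\le j-1$. By (H3) and Lemma 10(d), the error term has integral $\tilde O(\varepsilon^{1/2})$ in $\tau$. The differences $d_m=(v_k-v)\cdot e_m-p_{km}$ satisfy

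$$
d_m'=f_k^2q_m\big(2(p_{km}+v\cdot e_m)+d_m\big)d_m+\text{error}_m .
$$

As long as $|d|\le1$ we have $p_{km}\le2\lambda^5$. By Lemma 9(b), the Gronwall factor is then $\tilde O(1)$, uniformly in $k$ and $m$. Minkowski's inequality gives $|d|=\tilde O(\varepsilon^{1/2})$. So every $p_{km}$ is finite up to $t^-$, and this approximation holds throughout.

We now bound $v_k$, for $k\ge j$, coordinate by coordinate.

- *Coordinates $m<j$.* By (7) with $i=j-1$, these coordinates of $v_k-v$ change by $o(1)$ after $t_{j-1}$. By (H1) they are $O(\lambda^4)$.
- *Coordinates $m>j$.* Here $0\le p_{km}\le p_{jm}$. The vector $(p_{jm})_{m>j}$ solves a locally Lipschitz equation in $\ell^2$ whose bounded input converges in $L^1$. It therefore stays within $o(1)$ of $(b_m\zeta_m)_{m>j}$, which is bounded in $\ell^2$.
- *Coordinate $j$, for $k>j$.* By (F1), $1-f_k^2/f_j^2\ge\lambda^{-2}$. Lemma 9(a) gives $p_{kj}\le C\lambda^4$.

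Only $p_{jj}$ can therefore reach order $\lambda^5$. Up to $t^-$, it converges to $b_j\zeta_j$ uniformly on compact subsets of $[0,\tau_j)$. Hence $\liminf\varepsilon t^-\ge\tau_j$. Once $p_{jj}$ exceeds a large constant $A$, it blows up within a further $\tau$-time $C/A$. Hence $\limsup\varepsilon t^-\le\tau_j$.

We conclude that $\varepsilon t^-\to\tau_j$ and that, at time $t^-$,

$$
v_j\cdot e_j\sim\lambda^5,\qquad|v_j^\perp|=O(\lambda^4),\qquad\max_{k>j}|v_k|=O(\lambda^4).\tag{15}
$$

While Lemma 10 applies, (7) gives $|(v_k-v)'|\le C|v_k|^2$. So the last bound in (15) persists for any further $\tau$-time $O(\lambda^{-5})$. Steps 2 and 3 take no longer than this.

**Step 2: unit $j$ grows along its axis.** Write $w_j-\varepsilon f_jv=Xe_j+Y$ with $Y\perp e_j$. Then $X(t^-)\asymp\varepsilon\lambda^5$ and $|Y(t^-)|=O(\varepsilon\lambda^4)$. Fix a small $\delta>0$. Let $t^+$ be the first time at which $X=\delta$ or one of the following inequalities becomes an equality:

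$$
\begin{gathered}
X>\tfrac12X(t^-),\qquad|Y|<\varepsilon\lambda^{9/2}+\varepsilon^{2/5}X,\qquad\Delta<\varepsilon^{1/3},\\
|a_j|<1,\qquad D_{j-1}<\delta_{j-1},\qquad\max_{k>j}|v_k|<\lambda^5,\qquad\varepsilon t<\bar\tau .
\end{gathered}\tag{16}
$$

Up to $t^+$, Lemma 10 applies with index $j$ and with constants independent of $\delta$. Moreover $|w_j|\sim X$, $|w_j^\perp|=o(X)$ and $\Delta^2\le\mu$. We show that every inequality in (16) remains strict.

For small $\delta$, (11) and (13) give $\dot X\ge(2c_1-C\mu)X^2$ with $c_1=\phi_jq_j/4$. By Lemma 10(d),

$$
\frac1{X(s)}\ge\frac1{X(t)}+c_1(t-s)-1\qquad(t^-\le s\le t\le t^+).
$$

Taking $s=t^-$ gives $X(t)\ge(1-o(1))X(t^-)$ and $t^+-t^-=O(1/(\varepsilon\lambda^5))$. This settles the first inequality and the last two. Integrating, over unit intervals when $\mu$ is present, also gives

$$
\int_{t^-}^tX^p\le CX(t)^{p-1}\quad(p=2,3,4),\qquad\int_{t^-}^tX^2\mu\le\tilde O(\varepsilon^{1/2})X(t).\tag{17}
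$$

By (11) and (13), $|\dot Y|\le C(X^3|w_j^\perp|+|w_j^\perp|^2+X^2\mu)$. Insert $|w_j^\perp|\le2\varepsilon\lambda^{9/2}+\varepsilon^{2/5}X$ and use (17):

$$
|Y|\le C\varepsilon\lambda^4+C\delta^2\big(\varepsilon\lambda^{9/2}+\varepsilon^{2/5}X\big)+\tilde O(\varepsilon^{1/2})X .
$$

For small $\delta$ this settles the second inequality.

For $i<j$ we have $\frac d{dt}|w_i^\perp|\le-c|w_i^\perp|+C\mu$, so $|w_i^\perp|=\tilde O(\varepsilon^{1/2})$. Thus $\Delta=O(\varepsilon^{2/5})$, which settles the third. By (8) and (17), $|a_j|\le CX^2+\tilde O(\varepsilon^2)$, which settles the fourth.

The units $i<j$ follow the $(j-1)$-unit flow with forcing $O(\mu+a_j^2+|w_j|^3)=O(\mu+X^3)$. Lemma 11 gives $D_{j-1}\le o(1)+C\delta^3$, which settles the fifth.

Hence $X(t^+)=\delta$. Since $\|r-r_{j-1}\|\le C(D_{j-1}+\mu+X^3)$, integrating Lemma 11 also gives

$$
\int_{t^-}^{t^+}\|r-r_{j-1}\|\,dt=\tilde O(\varepsilon^{-1/2}).\tag{18}
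$$

**Step 3: unit $j$ converges to its teacher unit.** At $t^+$, the first $j$ units lie within $O(\varepsilon^{2/5})$ of a fixed compact subset of $\{\Delta=0,\ \omega_i>0\}$. On $\Delta=0$, the $j$-unit flow is finite-dimensional and depends on $K$ only through $f_i\in[\phi_i/2,1]$. By Lemma 12 and compactness, trajectories from this subset enter any prescribed neighbourhood of $D_j=0$ within a bounded time, and stay in a fixed bounded set until then.

While the true units remain within distance one of such a trajectory, Lemma 10 applies. The forcing (11) then has integral $o(1)$, and Gronwall's inequality keeps them within $o(1)$ of it. They therefore reach a neighbourhood small enough for Lemma 11 to keep $D_j<\delta_j$.

Let $t_j$ be the time $\lambda^2$ later. Lemma 11 gives (H2), and $\varepsilon t_j\to\tau_j$. Property (H1) follows from Step 1 and the remark after (15). Property (H3) follows from Step 1, (18) and $t_j-t^+=\tilde O(1)$. Property (H4) is (14). This proves $\mathsf H_j$.

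**Conclusion.** Let $\tau\in(\tau_j,\tau_{j+1})$. For large $K$, the time $\tau/\varepsilon$ falls within Step 1 of stage $j+1$. If the teacher is finite and $j=M$, that step has $v^*=0$ and no racing coordinates, so it runs until any prescribed $\bar\tau$.

In either case $D_j\to0$, $\xi\to0$, $\|r-r_j\|\to0$, $\max_{k>j}|w_k|\le\varepsilon\lambda^5$ and $\sum_{k>j}a_k^2=\tilde O(\varepsilon)$. Since $\|r_j\|^2=\sum_{m>j}\tilde a_m^2\kappa(\rho_m^2)$, this proves statements 1–3.

For $j=0$, (9) and the splitting at $f_k=c$ in the proof of Lemma 10 give $|a-\frac12\varepsilon^2|v|^2f|=o(\varepsilon^2|f|)$. The limit of $v$ is non-zero, so $\cos(a,f)\to1$. For $j\ge1$, $|a|$ is bounded below and $|a\cdot f|\le C+\tilde O(\varepsilon^{1/2})|f|$, so $\cos(a,f)\to0$. This proves statement 4. ∎

## C. Proofs of the remaining results

**Gaussian feedback.** By classical extreme value theory (Leadbetter et al., 1983), $\max_k|Z_k|/\sqrt{2\log K}\to1$ in probability. Also, for fixed $j$, the gap between the $j$-th and $(j+1)$-th largest $|Z_k|$, multiplied by $\sqrt{2\log K}$, converges in law to an exponential variable. So $S\sim K/(2\log K)$, $\phi_j=1$, and the gaps of $f$ are of order $1/\log K$.

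The expected number of $|Z_k|$ above $c\sqrt{\log K}$ is at most $2K^{1-c^2/2}$. Thus (F1) and (F2) hold in probability. By a diagonal argument, every subsequence has a further subsequence that is almost surely admissible. This gives convergence in probability in Theorem 2.

**Theorem 3.** Assume $f_k>0$. The units $k>M$ remain identical. Extend $\tilde a$ by zeros, and let $a^*$ satisfy $\nabla U(a^*)=\tilde a$. Define

$$
V=U(a)-U(a^*)-\tilde a\cdot(a-a^*)+\sum_{m\le M}\frac{\tilde a_m}{2f_m}|w_m-\tilde w_m|^2 .
$$

Let $D$ be the distance from $(\hat a_m,w_m)_{m\le M}$ to the teacher, and put $z=(K-M)|\hat a_K||u_K|$. For $V\le1$ we have $V\asymp D^2+(K-M)\hat a_K^2$. Taylor expansion of $\Phi$ gives

$$
\dot V=\sum_k\hat a_k\Phi(w_k)-\sum_m\tilde a_m\Phi(\tilde w_m)+O(\|E\|D^2)=-\|E\|^2+O(\|E\|D^2).
$$

For small $D$, the Hessian bound in Lemma 11 gives $\|r\|\ge cD-Cz|w_K|^2$. Also $|\xi|\ge z-CD$. So there is $\delta>0$, independent of $K$, such that $V\le\delta$ and $|w_K|\le\delta$ imply

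$$
D+z\le C\|E\|,\qquad\dot V\le-\tfrac12\|E\|^2 .
$$

If in addition $|w_K|\ge\delta/2$, then $\sqrt V\le C\|E\|$. In that case $|\dot w_K|\le\|E\|\le-C\frac d{dt}\sqrt V$.

By Theorem 2, $V$ and $|w_K|$ are $o(1)$ at time $(\tau_M+1)S^{1/3}$. Moving $|w_K|$ from $\delta/2$ to $\delta$ would lower $\sqrt V$ by a fixed amount, which is impossible. Both conditions therefore hold forever.

The trajectory is bounded and $\int\|E\|^2dt<\infty$. Since $\|E\|^2$ is uniformly continuous in time, $E\to0$, and hence $D\to0$. Finally, $V=o(1)$ at all later times, so $|a-a^*|=o(1)$ and $\cos(a,f)=o(1)$. ∎

**Corollary 4.** By Theorem 2 and Proposition 1, we can fix $K$ and $n$ so that, with probability at least $1-\delta/2$, the flow (1) has bounded weights and meets the conclusion with margin $\delta/2$ at time $T=\tau S^{1/3}$. This flow does not depend on $N$.

Consider the unit neighbourhood of its trajectory. There, the one-sample update of each upper layer is a bounded Lipschitz function of $W_1x$, $y$ and the upper weights. The update of the first layer is such a function times $x^\top$. Since $|\mathbb E[\varphi x]|\le\|\varphi\|_{L^2}$, the mean update is bounded and Lipschitz in the weights and the teacher vectors, uniformly in $N$. The second moment of the update is at most $CN$.

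Stop the iteration when it leaves this neighbourhood. Over $TN/\eta$ steps of size $\eta/N$, its martingale part has second moment at most $CT\eta$. By Doob's and Gronwall's inequalities, with probability at least $1-\delta/2$ the iterates stay within $C(\eta_0+\sqrt{\eta_0/\delta})$ of the flow. Taking $\eta_0$ small completes the proof. ∎

**Corollary 6.** The limits in (a) follow from Theorem 2.

The functions $g(w\cdot x)$, for non-zero $w$ that are distinct up to sign, are linearly independent. Indeed, a linear relation gives $\sum_ic_i(u_i\cdot z)^p=0$ for all odd $p$ and all $z$. For generic $z$, the numbers $(u_i\cdot z)^2$ are distinct and non-zero, so the Vandermonde determinant forces $c_i=0$.

For $K=M$, the zero-error states are therefore the signed permutations of the teacher. They all have the same $|\hat a|$. By the rearrangement inequality, $\hat a\cdot f$ is maximised by matching signs and ordering the $\tilde a_m$ like the $|f_k|$. With equal norms this is the order of the strengths, which proves (a). In (b), exchanging the first two teacher units strictly increases $\hat a\cdot f$.

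For (c), note that $\|f\|_1\ge S\to\infty$ and $|f_k|\le1$. Split the units into groups $I_m$ whose masses $\mu_m=\sum_{k\in I_m}|f_k|$ equal $\tilde a_m\|f\|_1/\|\tilde a\|_1+O(1)$. For $k\in I_m$ set $w_k=\operatorname{sgn}(f_k)\tilde w_m$ and $\hat a_k=\tilde a_mf_k/\mu_m$. The error is zero, and $\hat a_k/f_k$ is constant up to a factor $1+o(1)$. The statement about DFA is Theorem 2. ∎

**Proposition 7.** Assume $f_k>0$ and let $\bar f=f/\sqrt S$. Then $\bar f_k^2\le1/S$ and $\sum\bar f_k^4\le1/S$. The loss decreases under BP, so $\|r\|$ is bounded. Put

$$
\vartheta_k=\frac{a_k/\nu+\nu|w_k|}{\bar f_k},\qquad R=2e^{8|b_{>0}|+9},
$$

so that $\vartheta_k(0)=1$. Suppose that $\vartheta_k\le R$ and $a_k\ge\nu\bar f_k/2$ for all $k$. Then

$$
\dot\xi=-\sum_k\big(u_ku_k^\top+a_k^2Du(w_k)^2\big)\xi+O(R^4/S),\qquad\dot\vartheta_k\le\big(\nu^2|\xi|+CR^2/S\big)\vartheta_k .
$$

The matrix acting on $\xi$ is at least $\nu^2I/8$. For $t\le cS$ with $c$ small, we get $\nu^2\int|\xi|\le8(|b_{>0}|+1)$, and hence $\vartheta_k\le R/2$.

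As in (8), $a_k^2-|w_k|^2-\frac12|w_k|^4$ has derivative $O(a_k|w_k|^3)=O(R^4\bar f_k^2/S)$. Hence $a_k^2\ge\nu^2\bar f_k^2/2$. Both assumed bounds therefore persist up to time $cS$. They give $\|r-r_0\|\le C\sum a_k|w_k|^3\le C/S$. The best linear predictor has error $\frac12\|r_0\|^2$, which proves the claim. ∎

**Proposition 8.** Discard the units with $f_k=0$, which never move, and assume $f_k>0$. All $w_k$ stay on the first axis, so we treat them as scalars. Then

$$
\Phi=\xi u+\sum_{p\ge3\text{ odd}}\kappa_pR_pu^p,\qquad\xi=\tfrac14-\gamma\sum_ka_ku_k,\qquad R_p=3\cdot4^{-p}-2^{-p}-\gamma\sum_ka_ku_k^p .
$$

For small $t>0$, $\xi$ and all $w_k$ and $a_k$ are positive. Suppose one of them first vanishes at $t^*$. Until then, $R_p\le3\cdot4^{-p}-2^{-p}<0$.

Near zero we have $\dot w_k\ge-Cw_k^2$, so $w_k(t^*)>0$. The exact derivative in (8) equals $f_k\sum_p(1-p)\kappa_pR_pu_k^p\ge0$. Hence $f_ka_k\ge w_k^2/2$ and $a_k(t^*)>0$.

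So it is $\xi$ that vanishes. At that moment all $\dot a_k$ and $\dot w_k$ are negative and $\dot\gamma\le0$. Therefore $\dot\xi(t^*)>0$, a contradiction.

Thus $|R_p|\ge|3\cdot4^{-p}-2^{-p}|$ at all times. The error is at least $\frac12\sum_p\kappa_p(3\cdot4^{-p}-2^{-p})^2$, which is the error of the best linear predictor. ∎
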